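# Limits of power distribution network topology identification under weakly correlated demands

Claude

*Autonomous unpublished manuscript*

**Abstract**—The topology of a radial distribution network can be recovered from its voltage covariance when the power demands are uncorrelated. We show that if the demands are only weakly correlated, almost none of it need be recoverable. For every $\varepsilon>0$, every $k\ge2$ and every sufficiently large $n$, we construct $k$ radial feeders with $n$ identical lines, degree at most three, nearly equal demand variances, and pairwise demand correlations in $(0,\varepsilon)$. They have the same voltage statistics, yet any two share at most $\varepsilon n$ lines. The example extends to phasor measurements and to the exact power flow equations at light loading. The size it requires is doubly exponential in a power of $1/\varepsilon$. We then find how much correlation exact identification can tolerate in the linearized model, with a uniform inductance/resistance ratio, unknown impedances, and demand variances within a fixed ratio $\kappa>1$. The threshold is $1/n+O(1/n^2)$ in general, and $2/n+O(1/n^2)$ for nonnegative correlations.

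## I. INTRODUCTION

Distributed generation, storage and controllable loads have turned the distribution network into a system that must be monitored and controlled. Most schemes for doing so need to know how the buses are connected, and the records of the operator are often incomplete. Voltage sensors, in contrast, are becoming common. It is therefore attractive to infer the topology from voltage data alone.

Bolognani, Bof, Michelotti, Muraro and Schenato [1] showed how to do this in a linearized model of a radial grid with a uniform inductance/resistance ratio. If the demands are uncorrelated, the negative entries of the voltage concentration matrix mark exactly the power lines. Later work allows different ratios [2] and, with phasor data, meshed grids without triangles [3]. A survey is given in [4].

Real demands are coupled by weather and by the habits of the users. The authors of [1] argue that the resulting correlation is limited on short time scales, and leave its effect for further research. Two ways of dealing with it have since been studied:

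- **perturbation analysis** - sufficient bounds on the cross-correlation of the injections are derived in [3], under which particular algorithms remain correct;
- **additional information** - correlated demands can be handled if their second moments are positive and known, together with the impedances [5], or if currents are also measured [6]. It is observed in [6], on utility data, that many low correlations can add up to a large estimation error.

These results concern specific methods. To our knowledge, it is not known how small the correlation coefficients must be for *any* method based on voltages alone to succeed. One might expect coefficients of size $\varepsilon$ to spoil only a small fraction of the lines, at least when the degrees are bounded and the lines are alike.

Our main result is that this expectation is false. For every $\varepsilon>0$ there are very large feeders with identical lines, degree at most three, nearly equal demand variances and positive correlations below $\varepsilon$, on which no algorithm can guarantee more than an arbitrarily small fraction of correct lines (Proposition 7 and Corollary 8). Unlimited noiseless phasor data do not help.

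We also locate the point at which exact identification from the covariance fails (Proposition 14). In the model of [1], with $n$ loads, unknown impedances and variances within a fixed ratio $\kappa>1$, the tolerable correlation is asymptotically $1/n$, or $2/n$ if it is nonnegative. Just above these values there are indistinguishable feeders of high degree that share at most three lines. If a fraction $\delta$ of the variance of each demand is private to it, the threshold has order $\sqrt{\delta/n}$, for $\kappa\ge5$ and $13/(n-2)\le\delta\le1/18$.

The main construction borrows from metric geometry. Arzhantseva, Guentner and Špakula [7] used homology covers to embed graphs without short cycles in Hilbert space, and Khukhro [8] extended this from the modulus two to other moduli. Lemma 4 is a form of their basic observation. The passage from additive functions to bounded ones by exponentiation goes back to Schoenberg [9], and the base graph follows Margulis [10]. What we add is a random function on such a cover whose *second* differences are almost uncorrelated along each of several families of paths, and its realization as the voltage of a radial grid. The positive part of the threshold result adapts the sign argument of [1], with the usual removal of one leaf at a time (see, e.g., [5]).

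Section II fixes the notation and Section III recalls the model. Section IV constructs the indistinguishable feeders. Section V determines the thresholds.

## II. MATHEMATICAL PRELIMINARIES AND NOTATION

Let $\mathcal T$ be a tree on $\mathcal V=\{0,1,\dots,n\}$, rooted at $0$, with positive edge weights. We denote its weighted Laplacian by $\hat L$. Deleting row and column $0$ gives a positive definite matrix $L$, and we set $X=L^{-1}$. The nodes *downstream* of an edge are those that it separates from $0$.

The vector of all ones is $\mathbf 1$. The indicator vectors of an element $v$ and of a set $S$ are $\mathbf 1_v$ and $\mathbf 1_S$. The incidence matrix $A$ of a directed graph is defined by $A^T\mathbf 1_e=\mathbf 1_{b'}-\mathbf 1_b$ for an edge $e$ from $b$ to $b'$. Walks and cycles may traverse edges in either direction.

For a positive semidefinite matrix $H$, we write $\langle y,y'\rangle_H=y^THy'$ and $\|y\|_H^2=\langle y,y\rangle_H$. The imaginary unit is $j$, and $\mathbb Z_Q$ denotes the integers modulo $Q$.

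## III. GRID MODEL

We adopt the model of [1]. The edges of $\mathcal T$ are the power lines, and node $0$ is the point of common coupling (PCC).

*Assumption 1:* The line impedances are $z_e=e^{j\theta}|z_e|$, with a common angle $\theta$.

With edge weights $1/|z_e|$, the voltages $u$, the currents $i$ and the powers $s=p+jq$ satisfy

$$
i=e^{-j\theta}\hat Lu,\qquad u_0=U_N,\qquad u_v\bar i_v=s_v\quad(v\ne0). \tag{1}
$$

For $v\neq0$, let $x_v=U_N(|u_v|-U_N)$ and $d_v=p_v\cos\theta+q_v\sin\theta$. We call $d$ the vector of *demands*, its sign being immaterial, and we put $x_0=0$. The linearization of (1) used in [1] is $x=Xd$. Equivalently, for each line $e$ from a node $a$ to its child $b$,

$$
x_b-x_a=|z_e|\sum_{v\text{ downstream of }e}d_v. \tag{2}
$$

We use this linear model everywhere except in Corollary 8. The covariances $\Sigma$ of $d$ and $\Lambda$ of $x$ are related by

$$
\Lambda=X\Sigma X,\qquad \Sigma=L\Lambda L. \tag{3}
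$$

A *feeder* is a weighted tree together with a positive definite $\Sigma$. Two feeders on $\mathcal V$ are *indistinguishable* if they have the same $\Lambda$. With centered Gaussian demands, they then have the same voltage distribution.

By (3), every tree can produce every $\Lambda$, so some restriction on $\Sigma$ is necessary. In [1], $\Sigma$ is diagonal. We consider the following condition instead.

*Assumption 2:* The variances satisfy $1\le\Sigma_{vv}\le\kappa$, and the correlation coefficients $\rho_{vv'}=\Sigma_{vv'}/\sqrt{\Sigma_{vv}\Sigma_{v'v'}}$ satisfy $|\rho_{vv'}|\le\varepsilon$ for $v\ne v'$.

## IV. INDISTINGUISHABLE FEEDERS

Along a path of unit impedances, the demands are the second differences of the voltages, up to sign. We therefore look for one random function whose second differences are almost uncorrelated along each of $k$ edge-disjoint families of paths.

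Fix $k\ge2$. Let $N\ge2$ be a power of two, and set

$$
M=N^7,\qquad m=N^8,\qquad Q=N^9,\qquad g=N^{44}.
$$

In this section the constants in $O(\cdot)$ are absolute, unless a subscript is shown.

*Lemma 3:* There is a directed graph $\mathcal B$, with edges in $k$ colors, that has the following properties.

- Its nodes form $m$ layers of equal size, and this size is a power of two.
- The edges of each color form disjoint paths, called *strands*, that run through layers $1,\dots,m$ in order and cover all nodes.
- It has no parallel edges and no cycle of length less than $g$.

*Proof:* By Sanov's theorem [11], the matrices $G=\begin{bmatrix}1&2\\0&1\end{bmatrix}$ and $G^T$ freely generate a free group. Hence so do the $k$ matrices $S_c=G^cG^TG^{-c}$, $c=1,\dots,k$.

A nonempty reduced word of length less than $g$ in the $S_c$ is thus an integer matrix different from $I$, with entries of size $2^{O_k(g)}$. For a suitable $r=O_k(g)$, all such words remain different from $I$ modulo $2^r$.

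Let $\Gamma$ be the group of $2\times2$ matrices modulo $2^r$ that are congruent to $I$ modulo $2$. Its order is $16^{r-1}$. Take the nodes $(l,H)$, with $1\le l\le m$ and $H\in\Gamma$. For $l<m$, draw an edge of color $c$ from $(l,H)$ to $(l+1,HS_c)$.

The first two properties are immediate. Each node has at most one incoming and one outgoing edge of each color. A cycle, or a pair of parallel edges, therefore spells a nonempty reduced word equal to $I$ in $\Gamma$. This proves the third property. ∎

Let $E$ be the edge set of $\mathcal B$ and $A$ its incidence matrix. Define the cover $\tilde{\mathcal B}$ on the nodes $(b,\zeta)$, where $b$ is a node of $\mathcal B$ and $\zeta\in\mathbb Z_Q^E$. Each edge $e$ from $b$ to $b'$ gives, for every $\zeta$, an edge of the same color from $(b,\zeta)$ to $(b',\zeta+\mathbf 1_e)$.

Every layer of $\tilde{\mathcal B}$ has $W=|\Gamma|Q^{|E|}$ nodes, and $W$ is a power of two. The edges of each color form $W$ disjoint paths of $m$ nodes, which we call *laterals*. No two edges have the same endpoints.

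*Lemma 4:* Let $(b,\zeta)$ and $(b',\zeta')$ be distinct nodes in the same connected component of $\tilde{\mathcal B}$, and let $\Delta=\zeta'-\zeta$. Then at least one of the following holds:

1. $\Delta$ has at least $g$ nonzero entries;
2. $b\ne b'$, and all entries of $\Delta$ are $0$ or $\pm1$ modulo $Q$.

*Proof:* The vector $\Delta$ is the signed edge count of a walk from $b$ to $b'$. Hence $A^T\Delta=\mathbf 1_{b'}-\mathbf 1_b$ modulo $Q$.

If 1) fails, the support of $\Delta$ is a forest, which we regard as containing all nodes of $\mathcal B$. The entries of $A^T\Delta$ sum to zero on each of its trees, so $b$ and $b'$ lie in the same tree.

Subtract from $\Delta$ the signed indicator of the path from $b$ to $b'$ in that tree. The result is supported on a forest and is annihilated by $A^T$. By successive removal of leaves, it is zero. So $\Delta$ is the signed indicator of this path. If $b=b'$, then $\Delta=0$, and the two nodes would coincide. ∎

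We now define the random function. For each strand of $\mathcal B$, independently, draw two independent uniform indices $J,J'\in\{1,\dots,m\}$. To the edge of that strand that leaves layer $l$, assign the value

$$
\varphi_l=\mathbb I[J\le l]-\mathbb I[J'\le l]\in\{0,\pm1\}.
$$

The same formula gives $\varphi_0=\varphi_m=0$. Together, the strands define a random vector $\varphi\in\mathbb Z^E$.

For each connected component of $\tilde{\mathcal B}$, draw an independent $\omega$, uniform on the unit circle. For a node $v=(b,\zeta)$ of that component, set

$$
F_v=\alpha\,\omega\,e^{j\beta\varphi^T\zeta},\qquad \beta=\frac{2\pi}{Q},\qquad \alpha=\frac{\sqrt{m/2}}{\beta}\le N^{13}. \tag{4}
$$

This is well defined because $\varphi$ has integer entries.

*Lemma 5:* Fix a color $c$. Let $D_v=\sum_{v'}(F_v-F_{v'})$, where $v'$ ranges over the neighbors of $v$ on its lateral of color $c$. Then

$$
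\mathbb E|D_v|^2=1+O(1/N),\qquad \mathbb E[\bar D_vD_{v'}]=O(1/N)\quad\text{for all }v\ne v'.
$$

*Proof:* For a node $b$ in layer $l$ of $\mathcal B$, use the values on its strand of color $c$ to define

$$
a_b=\sqrt{m/2}\,(\varphi_l-\varphi_{l-1})=\sqrt{m/2}\,\big(\mathbb I[J=l]-\mathbb I[J'=l]\big).
$$

These variables have mean zero and variance $1-1/m$. For $b\ne b'$, the expectation $\mathbb E[a_ba_{b'}]$ is $-1/m$ if the two nodes are on the same strand of color $c$, and zero otherwise.

For $v=(b,\zeta)$ we have

$$
D_v=F_v\big(2-e^{j\beta\varphi_l}-e^{-j\beta\varphi_{l-1}}\big).
$$

This also holds at the ends of a lateral, since $\varphi_0=\varphi_m=0$. Put $P_v=-ja_bF_v/\alpha$. Taylor's formula gives $|D_v-P_v|\le\alpha\beta^2=O(N^{-5})$, and $\mathbb E|P_v|^2=1-1/m$. It remains to bound $\mathbb E[\bar P_vP_{v'}]$ for $v'=(b',\zeta')\neq v$.

For nodes in different components, this expectation is zero because of the factors $\omega$. In the same component,

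$$
\mathbb E[\bar P_vP_{v'}]=\mathbb E\big[a_ba_{b'}e^{j\beta\varphi^T\Delta}\big].
$$

Let $\Phi$ be the contribution to $\varphi^T\Delta$ of the one or two strands of color $c$ through $b$ and $b'$. By independence, the expectation equals

$$
\mathbb E\big[a_ba_{b'}e^{j\beta\Phi}\big] \tag{5}
$$

multiplied by one factor for each remaining strand, of any color. The quantity (5) has modulus at most $\mathbb E|a_ba_{b'}|\le1$.

On a remaining strand, let $\Delta_1,\dots,\Delta_{m-1}$ be the entries of $\Delta$, and let $Z_l=\Delta_l+\dots+\Delta_{m-1}$, with $Z_m=0$. The factor of this strand is

$$
\big|\mathbb E\,e^{j\beta Z_J}\big|^2=\frac1{m^2}\sum_{l,l'}\cos\big(\beta(Z_l-Z_{l'})\big)\in[0,1]. \tag{6}
$$

We treat the two cases of Lemma 4 separately.

- In case 1), $\Delta$ is nonzero on at least $g/m-2=N^{36}-2$ of the remaining strands. On each of them, two of the $Z_l$ differ modulo $Q$. Since $1-\cos\beta\ge8/Q^2$, the factor (6) is at most $1-(mQ)^{-2}=1-N^{-34}$. The product of these factors is at most $\exp(-N^{-34}(N^{36}-2))=O(1/N)$.

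- In case 2), we represent $\Delta$ by entries in $\{0,\pm1\}$, so that $|\Phi|\le2m$. Since $b\neq b'$, the modulus of (5) is at most
$$
|\mathbb E[a_ba_{b'}]|+2m\beta\,\mathbb E|a_ba_{b'}|\le\frac1m+\frac{4\pi}{N}.
$$

In both cases $\mathbb E[\bar P_vP_{v'}]=O(1/N)$. ∎

The laterals must now be connected to the PCC. The connecting nodes need demands of their own, and the next lemma provides demands that do not affect the rest of the grid.

*Lemma 6:* Let $\hat L_{\rm s}$ be the Laplacian of a path with $M'\ge M$ nodes and unit weights. There is a centered real random vector $Y$ that vanishes at both ends of the path, and such that every entry of $\operatorname{cov}(\hat L_{\rm s}Y)-I$ has modulus at most $4/M$.

*Proof:* Let $\lambda=(1,2,\dots,M')^T$, and let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and $\lambda$. Then

$$
\Pi_{ll}=\frac1{M'}+\frac{12\,(l-(M'+1)/2)^2}{M'(M'^2-1)}\le\frac4{M'}.
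$$

As $\Pi$ is positive semidefinite, all its entries obey this bound in modulus.

Let $\xi$ be centered Gaussian with covariance $I-\Pi$. Since $\mathbf 1^T\xi=0$, there is a unique $Y$ with $\hat L_{\rm s}Y=\xi$ and $Y_1=0$. Finally, $0=\lambda^T\xi=(\hat L_{\rm s}\lambda)^TY=Y_{M'}-Y_1$. ∎

We can now prove the main result.

**Proposition 7:** For every $\varepsilon\in(0,1)$ and $k\ge2$ there is an $n_0$, with $\log\log n_0=O_k(\varepsilon^{-44})$, such that the following holds. For every $n\ge n_0$ there are $k$ mutually indistinguishable feeders on $\{0,\dots,n\}$ in which

1. all lines have $|z_e|=1$, and all nodes have degree at most three;
2. all demand variances lie in $(1,1+\varepsilon)$, and all pairwise demand correlations lie in $(0,\varepsilon)$;
3. at most $\varepsilon n$ lines are common to all the feeders, and every other line belongs to only one of them.

*Proof:* We define the trees, then a common voltage covariance, and finally correct the signs of the correlations.

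*The trees.* A *segment* is a path of $M$ nodes. Take a complete binary tree with $W$ leaves and replace each of its $2W-1$ vertices by a segment. Join the last node of each non-leaf segment to the first nodes of its two children. Add the nodes of $\tilde{\mathcal B}$, and join the last nodes of the $W$ leaf segments one-to-one to the nodes of layer $1$. We call the result a *module*.

Let $\nu=W(2M+m)$, which is the number of nodes of a module plus $M$. Set $n_0=N\nu$ and $R=\lfloor n/\nu\rfloor$. Connect $R$ further segments in series, starting from the PCC. To the last node of each, attach the top node of a separate module. Lengthen the first segment of the series by $n-R\nu$ nodes, so that there are $n$ nodes besides the PCC.

The tree $\mathcal T_c$ consists of all these lines, together with the laterals of color $c$ in every module. All weights are one, and $L_c$ denotes its reduced Laplacian. Property 1) holds by construction.

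Each lateral edge belongs to only one tree. The number of other lines is

$$
n-RW(m-1)\le RW(2M+1)+\nu\le\frac{3n}N+\frac nN, \tag{7}
$$

because $RWm\le n$ and $(2M+1)/m\le3/N$.

*The voltages.* In each module, put an independent copy of the function (4) on the nodes of $\tilde{\mathcal B}$. On the leaf segment attached to a node $v$ of layer $1$, extend $F$ by giving the $l$-th node the value

$$
F_v\,\psi\Big(\frac{l-1}{M-1}\Big),\qquad \psi(t)=3t^2-2t^3.
$$

Set $F=0$ on all other segments and at the PCC.

With this choice, $F$ has equal values at the two ends of every line that leaves a segment. At the nodes of $\tilde{\mathcal B}$, the vector $L_cF$ therefore equals the vector $D$ of Lemma 5. On $[0,1]$ we have $|\psi''|\le6$ and $\psi(t)=1-\psi(1-t)\le3t^2$. Hence, at every node of a segment,

$$
|(L_cF)_v|\le\frac{6\alpha}{(M-1)^2}=O(1/N).
$$

Next, put on each segment an independent vector from Lemma 6, independent also of $F$. Extend these by zero to a vector $Y$ on the whole grid. Since $Y$ vanishes at both ends of every line that leaves a segment, $L_cY$ equals $\hat L_{\rm s}Y$ on each segment and is zero elsewhere.

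The matrix $\Lambda_0=\Re\,\mathbb E[(F+Y)(F+Y)^*]$ is positive semidefinite and does not depend on $c$. The independent pieces above all have mean zero. By Lemmas 5 and 6 and the Cauchy–Schwarz inequality, there is an absolute constant $C>0$ such that, for every $c$, all entries of $L_c\Lambda_0L_c-I$ have modulus at most $\eta=C/N$.

*The signs.* Let $h=L_c^{-1}\mathbf 1$. By (2), $h_v$ is the sum of the numbers of downstream nodes over the lines between the PCC and $v$. On the common lines these numbers do not depend on $c$, since every lateral has $m$ nodes. Within a module, they depend only on the depth of the line. Thus $h$ does not depend on $c$.

Define the positive definite matrix

$$
\Lambda=\Lambda_0+2\eta\,hh^T+\frac{\eta}{24}I,
$$

and give $\mathcal T_c$ the demand covariance

$$
\Sigma_c=L_c\Lambda L_c=L_c\Lambda_0L_c+2\eta\,\mathbf 1\mathbf 1^T+\frac{\eta}{24}L_c^2.
$$

By (3), all $k$ feeders have voltage covariance $\Lambda$. The rows of $L_c$ have squared norm at most $12$, so the entries of $L_c^2$ have modulus at most $12$. Every entry of $\Sigma_c-I$ therefore lies in $[\eta/2,\,7\eta/2]$.

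Choose $N=O(1/\varepsilon)$ so that $7\eta/2<\varepsilon$ and $4/N\le\varepsilon$. This gives 2) and, by (7), also 3). The bound on $n_0$ follows from $\log|\Gamma|=O_k(g)$ and $|E|\le km|\Gamma|$. ∎

The obstruction is not caused by the linearization, by the lack of phase information, or by the use of second moments only.

**Corollary 8:** Consider the trees of Proposition 7 under the exact equations (1). There is a single random vector $u$ of voltage phasors, arbitrarily close to $U_N\mathbf 1$, and for each tree there are random powers $s=p+jq$, such that

- $u$ is the unique solution of (1) near $U_N\mathbf 1$;
- the entries of $p$ have variances within a ratio $1+\varepsilon$ and pairwise correlations in $(0,\varepsilon)$, and the same holds for $q$;
- all correlations between entries of $p$ and entries of $q$ have modulus less than $\varepsilon$.

Consequently, suppose an algorithm receives any number of independent samples of $u$ and returns at most $n$ lines. For at least one of the $k$ grids, its expected number of correct lines is at most $(\varepsilon+1/k)n$.

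*Proof:* Let $y,y'$ be independent, bounded, centered vectors with covariance $\Lambda$, for instance $\Lambda^{1/2}$ times vectors of independent signs. Extend them by zero at the PCC, and set $u=U_N\mathbf 1+t(y+jy')$ for a small $t>0$. On $\mathcal T_c$, define $s$ by (1). Uniformly as $t\to0$,

$$
\frac{p}{tU_N}\to L_c(y\cos\theta+y'\sin\theta),\qquad
\frac{q}{tU_N}\to L_c(y\sin\theta-y'\cos\theta).
$$

The two limits are uncorrelated, and each has covariance $\Sigma_c$. The strict inequalities of Proposition 7 therefore give the last two properties for small $t$.

At $U_N\mathbf 1$, the map from voltages to powers has the invertible real differential $\dot u\mapsto U_Ne^{j\theta}L_c\bar{\dot u}$. The inverse function theorem gives the first property.

Finally, the output of the algorithm has the same distribution on all $k$ grids. For any output, the numbers of correct lines in the $k$ trees add up to at most $k\varepsilon n+n$. Averaging over the trees completes the proof. ∎

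## V. IDENTIFICATION THRESHOLDS

By Proposition 7, the tolerable correlation must tend to zero as the grid grows. We now find the rate. We call a class of feeders *identifiable* if any two indistinguishable members have the same lines. The impedance magnitudes are unrestricted.

We say that a feeder has *private fraction* $\delta>0$ if its demand correlation matrix has smallest eigenvalue at least $\delta$. Equivalently, $\Sigma-\delta\operatorname{diag}(\Sigma)$ is a covariance matrix. In terms of second moments, a fraction $\delta$ of the variance of each demand is then uncorrelated with everything else.

Let $\Theta$ be $\Sigma^{-1}$, bordered by a zero row and column for the PCC. Let $\mu_v=1/\Sigma_{vv}\in[1/\kappa,1]$ for $v\ne0$, and let $\mu_0=0$. The concentration matrix of [1] is

$$
K=\hat L\Theta\hat L.
$$

It is determined by $\Lambda$, because its block on $\{1,\dots,n\}$ is $\Lambda^{-1}$ and $K\mathbf 1=0$.

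*Lemma 9:* Let a feeder satisfy Assumption 2 and have private fraction $\delta$. Put $\gamma=\varepsilon\sqrt{(n-1)/\delta}$. For all $y\in\mathbb R^{\mathcal V}$ and $v\ne0$,

$$
|(\Theta y)_v-\mu_vy_v|\le\gamma\|y\|_\Theta,\qquad |y_v|\le\sqrt\kappa\,\|y\|_\Theta. \tag{8}
$$

*Proof:* Discard coordinate $0$ and let $f=\Sigma^{-1}y$. By the Cauchy–Schwarz inequality,

$$
|y_v-\Sigma_{vv}f_v|=\Big|\sum_{v'\ne v}\Sigma_{vv'}f_{v'}\Big|\le\varepsilon\sqrt{(n-1)\Sigma_{vv}}\,\Big(\sum_{v'}\Sigma_{v'v'}f_{v'}^2\Big)^{1/2}.
$$

The last sum is at most $f^T\Sigma f/\delta=\|y\|_\Theta^2/\delta$. Dividing by $\Sigma_{vv}\ge1$ gives the first bound. The second follows from $|y_v|=|\langle\mathbf 1_v,f\rangle_\Sigma|\le\sqrt{\Sigma_{vv}}\,\|f\|_\Sigma$. ∎

The first bound in (8) is trivial for $v=0$. The second shows that $\|y\|_K>0$ for every nonconstant $y$. For nonconstant vectors we may thus define

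$$
\cos_K(y,y')=\frac{\langle y,y'\rangle_K}{\|y\|_K\|y'\|_K}.
$$

*Lemma 10:* Suppose that (8) holds with $\gamma\le1/(4\kappa)$.

1. If $v\ne0$ and $S$ is a component of $\mathcal T-v$, then $\cos_K(\mathbf 1_S,\mathbf 1_v)\le\gamma-1/(4\kappa)$.
2. If $\ell\ne0$ is a leaf with neighbor $a$, and the nonempty set $S$ contains neither $\ell$ nor $a$, then $\cos_K(\mathbf 1_S,\mathbf 1_\ell)\ge-2\gamma\sqrt\kappa$.

*Proof:* For distinct nodes $a,b$, let $t=\|\mathbf 1_a-\mathbf 1_b\|_\Theta$. By (8), $t^2\le\mu_a+\mu_b+2\gamma t\le2+t$. Hence $t\le2$.

For 1), let $S$ be attached to $v$ at the node $b$, by an edge of weight $w$. Then $\hat L\mathbf 1_S=w(\mathbf 1_b-\mathbf 1_v)$, so $\|\mathbf 1_S\|_K\le2w$. The triangle inequality over the edges at $v$ gives $\|\mathbf 1_v\|_K\le2\hat L_{vv}$. Applying (8) to $y=\hat L\mathbf 1_v$, we obtain

$$
\begin{aligned}
\langle\mathbf 1_S,\mathbf 1_v\rangle_K&\le w\big(\mu_b\hat L_{bv}-\mu_v\hat L_{vv}+2\gamma\|\mathbf 1_v\|_K\big)\\
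&\le-w\Big(\frac1{2\kappa}-2\gamma\Big)\|\mathbf 1_v\|_K\\
&\le-\Big(\frac1{4\kappa}-\gamma\Big)\|\mathbf 1_S\|_K\|\mathbf 1_v\|_K.
\end{aligned}
$$

For 2), write $\hat L\mathbf 1_\ell=w(\mathbf 1_\ell-\mathbf 1_a)$. The vector $y=\hat L\mathbf 1_S$ has $y_\ell=0$ and $y_a\le0$. The first bound in (8) gives $\langle\mathbf 1_S,\mathbf 1_\ell\rangle_K\ge-2\gamma w\|\mathbf 1_S\|_K$. The second, applied to $\hat L\mathbf 1_\ell$, gives $w\le\sqrt\kappa\,\|\mathbf 1_\ell\|_K$. ∎

**Proposition 11:** If $144\kappa^3n\varepsilon^2\le\delta$, then the feeders that satisfy Assumption 2 and have private fraction $\delta$ form an identifiable class.

*Proof:* The hypothesis gives $\gamma<1/(12\kappa^{3/2})$, and hence

$$
\gamma-\frac1{4\kappa}<-2\gamma\sqrt\kappa.
$$

No pair of vectors can therefore satisfy both conclusions of Lemma 10.

Let two trees $\mathcal T$ and $\mathcal T'$, each with a matrix $\Theta$ obeying (8), have the same $K$. Take a leaf $\ell\ne0$ of $\mathcal T$, with neighbor $a$. If a component $S$ of $\mathcal T'-\ell$ did not contain $a$, then part 1) for $\mathcal T'$ would contradict part 2) for $\mathcal T$. So $\mathcal T'-\ell$ is connected, and $\ell$ is also a leaf of $\mathcal T'$. Let $a'$ be its neighbor there.

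Suppose $a\ne a'$. By symmetry we may assume $a'\ne0$. Part 1) for $\mathcal T'$, with $v=a'$ and $S=\{\ell\}$, contradicts part 2) for $\mathcal T$, with $S=\{a'\}$. Hence $a=a'$.

Now restrict the quadratic form $K$ to the vectors with $y_\ell=y_a$. For these vectors $(\hat Ly)_\ell=0$, and the other entries of $\hat Ly$ are given by the Laplacian of $\mathcal T-\ell$. The same holds for $\mathcal T'$. Thus the two smaller trees have the same $K$, once row and column $\ell$ are deleted from their matrices $\Theta$.

This deletion preserves (8), with the same $\gamma$ and $\mu_v$, so Lemma 10 still applies. Induction on the number of nodes shows that the two trees have the same lines. ∎

The matching examples are much simpler than those of Section IV. In the first two, weak correlations make two voltages nearly equal, and the two nodes can be exchanged.

*Lemma 12:* Let $\kappa>1$ and $n\ge4$.

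1. Take any weighted tree with a line that is not incident to the PCC and has $r\ge2$ downstream nodes. If $\varepsilon>1/(r-1)$, this tree underlies one of two indistinguishable feeders that satisfy Assumption 2 and have different lines. For $\varepsilon>1/(n-2)$, there is such a pair with only one common line.
2. For $\varepsilon>1/\lfloor n/2\rfloor$, there are two indistinguishable feeders with different lines that satisfy Assumption 2, have positive correlations, and share at most three lines.

*Proof:* If $\Lambda$ is invariant under the exchange of two labels $a,b\ne0$, then exchanging these labels in the feeder produces an indistinguishable feeder. Assumption 2 and the positivity of the correlations are preserved.

For 1), let the given line go from $a$ to its child $b$. Let $\Sigma_0$ have unit diagonal, entries $-1/(r-1)$ between distinct downstream nodes, and zeros elsewhere. It is positive semidefinite, and the total downstream demand has variance zero. By (2), $x_a=x_b$ for centered demands with covariance $\Sigma_0$.

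Hence $\Lambda=X\Sigma_0X+tI$ is invariant under the exchange of $a$ and $b$. The corresponding $\Sigma=\Sigma_0+tL^2$ is positive definite and satisfies Assumption 2 for small $t>0$. The exchange changes the tree, because the parent of $a$ becomes adjacent to $b$. If the lines are $\{0,a\}$, $\{a,b\}$ and $\{b,v\}$ for all other $v$, then $r=n-1$ and only $\{a,b\}$ is common to the two trees.

For 2), let the PCC feed two stars of $r=\lfloor n/2\rfloor$ nodes through their centers $a$ and $b$, with unit impedances. If $n$ is odd, attach the remaining node to the PCC. Let $\Sigma_0$ have unit diagonal, entries $1/r$ between nodes of different stars, and zeros elsewhere. Its eigenvalues lie in $\{0,1,2\}$, and the difference of the two total demands has variance zero. Thus again $x_a=x_b$.

The vector $h=X\mathbf 1$ also has $h_a=h_b$. So $\Lambda=X\Sigma_0X+t\,hh^T+t^2I$ is invariant under the exchange. For small $t>0$, the matrix $\Sigma=\Sigma_0+t\,\mathbf 1\mathbf 1^T+t^2L^2$ is positive definite, has positive entries, and satisfies Assumption 2. Only the lines at the PCC are common to the two trees. ∎

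These covariances are nearly singular. The next example has a prescribed private fraction.

*Lemma 13:* Let $\kappa\ge5$, $n>2$ and $13/(n-2)\le\delta\le1/18$. There are two indistinguishable feeders with different lines that have private fraction $\delta$ and satisfy Assumption 2 with $\varepsilon=\sqrt{18\delta/(n-2)}$.

*Proof:* Put $r=n-2$ and $\tau=18\delta\le1$, so that $r\ge\tau r\ge225$. Let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussian variables, and let $Z=(2\xi_1+2\xi_2+\xi_3)/3$. Let $(\chi_3,\dots,\chi_n)$ be centered and independent of them, with covariance $I-\mathbf 1\mathbf 1^T/r$. Define

$$
d_1=2\xi_1,\qquad d_2=\xi_2,\qquad d_v=\chi_v+\sqrt{\tau/r}\,Z\quad(v\ge3).
$$

Then $f=d_3+\dots+d_n=\sqrt{\tau r}\,Z$.

The first tree has the line $\{0,1\}$, of impedance $t$, together with the line $\{1,2\}$ and the path $1,3,4,\dots,n$, of unit impedances. In the second tree, replace $\{1,2\}$ by a unit line $\{0,2\}$, and give $\{0,1\}$ the impedance $t/\sigma$, where

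$$
\sigma=\Big(1+\frac{3}{2\sqrt{\tau r}}\Big)^{-1}\in[10/11,\,1).
$$

By (2), the second tree has the same voltages as the first under the demands

$$
d_1'=\sigma(d_1+d_2+f)-f=\sigma(\xi_1-\xi_3/2),\qquad d_2'=d_2+t(d_1+d_2+f),
$$

and $d_v'=d_v$ for $v\ge3$. It suffices to verify the required bounds strictly at $t=0$, since they then hold for small $t>0$.

- *Variances.* They all lie in $[224/225,\,4]$. Multiplying all demands by $1.1$ at the end places them in $(1,5)$, without changing any correlation.

- *Correlations.* The variables $d_1$, $d_1'$ and $d_2$ have correlations $2/3$, $1/\sqrt5$ and $2/3$ with $Z$. Their correlations with each $d_v$, $v\ge3$, are thus positive and less than $\sqrt{\tau/r}=\varepsilon$. Both $d_1$ and $d_1'$ are uncorrelated with $d_2$. The remaining correlations have modulus at most $1/(r-1)<\varepsilon$.

- *Private fraction.* Each covariance splits orthogonally into two blocks. One is the identity on the zero-sum vectors supported on $\{3,\dots,n\}$. The other is the covariance of $(d_1,d_2,\sqrt\tau Z)$, or of $(d_1',d_2,\sqrt\tau Z)$. The correlation matrices of these triples have smallest eigenvalue at least $1-\sqrt8/3>1/18$. Since $\tau\le1$ and $\operatorname{var}d_v\le1$ for $v\ge3$, the full correlation matrices have smallest eigenvalue at least $\tau(1-\sqrt8/3)>\delta$. ∎

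Let $\varepsilon^*(n)$ be the supremum of the values of $\varepsilon$ for which Assumption 2 defines an identifiable class. Define $\varepsilon^*_+(n)$ in the same way for feeders with nonnegative correlations, and $\varepsilon^*(n,\delta)$ for feeders with private fraction $\delta$.

**Proposition 14:** For $\kappa>1$ and $n\ge4$,

$$
\frac1{n+144\kappa^3}\le\varepsilon^*(n)\le\frac1{n-2},\qquad
\frac2{n+576\kappa^3}\le\varepsilon^*_+(n)\le\frac2{n-1}.
$$

If moreover $\kappa\ge5$ and $13/(n-2)\le\delta\le1/18$, then

$$
\frac1{12\kappa^{3/2}}\sqrt{\frac\delta n}\le\varepsilon^*(n,\delta)\le\sqrt{\frac{18\,\delta}{n-2}}.
$$

*Proof:* The upper bounds follow from Lemmas 12 and 13. The last lower bound is Proposition 11. For the other two, we show that small correlations force a sufficient private fraction.

By Gershgorin's theorem, Assumption 2 allows us to take $\delta=1-n\varepsilon$. For $\varepsilon=1/(n+144\kappa^3)$, this gives $\delta=144\kappa^3\varepsilon\ge144\kappa^3n\varepsilon^2$, and Proposition 11 applies.

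Suppose now that the correlations are nonnegative. Let $y$ be a unit vector with positive and negative parts $y^+$ and $y^-$, whose supports have sizes $n_+$ and $n_-$. Then

$$
\sum_{v\ne v'}\rho_{vv'}y_vy_{v'}\ge-2\varepsilon\|y^+\|_1\|y^-\|_1\ge-2\varepsilon\sqrt{n_+n_-}\,\|y^+\|_2\|y^-\|_2\ge-\frac{n\varepsilon}2.
$$

So we may take $\delta=1-n\varepsilon/2$. For $\varepsilon=2/(n+576\kappa^3)$, this gives $\delta=288\kappa^3\varepsilon\ge144\kappa^3n\varepsilon^2$, and Proposition 11 applies again. ∎

The upper bounds are already restrictive for small grids. The testbed used in [1] has 37 nodes, so $n=36$. At that size, Lemma 12 gives indistinguishable feeders with all correlations below $3\%$ in modulus, or with all correlations positive and below $6\%$. The first figure applies to every tree of that size in which the PCC has one child and that child has one child, whatever the impedances.

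## VI. CONCLUSIONS

We studied how far the hypothesis of uncorrelated demands in [1] can be relaxed to a bound on the correlation coefficients. With unknown impedances and comparable variances, exact identification from the voltage covariance tolerates correlations of about $1/n$, or $2/n$ if they are nonnegative, and no more. No bound independent of $n$ guarantees even a fixed positive fraction of correct lines. This remains so with identical lines, degree at most three, positive correlations and noiseless phasor measurements.

These are worst-case statements, and they do not conflict with the good simulated performance reported in [1]. The feeders of Proposition 7 are far larger than any real grid, and we do not know whether a size polynomial in $1/\varepsilon$ is possible at bounded degree. We also do not know whether almost all the lines of such feeders can be hidden when the private fraction is bounded away from zero. Finally, Proposition 11 is a uniqueness statement, and it leaves open the number of samples needed close to the threshold.

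## REFERENCES

[1] S. Bolognani, N. Bof, D. Michelotti, R. Muraro, and L. Schenato, "Identification of power distribution network topology via voltage correlation analysis," in *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[2] D. Deka, S. Backhaus, and M. Chertkov, "Learning topology of the power distribution grid with and without missing data," arXiv:1603.01650, 2016.

[3] D. Deka, S. Talukdar, M. Chertkov, and M. Salapaka, "Graphical models in meshed distribution grids: Topology estimation, change detection and limitations," arXiv:1905.06550, 2019.

[4] D. Deka, V. Kekatos, and G. Cavraro, "Learning distribution grid topologies: A tutorial," arXiv:2206.10837, 2022.

[5] D. Deka, S. Backhaus, and M. Chertkov, "Structure learning and statistical estimation in distribution networks - Part I," arXiv:1501.04131, 2015.

[6] H. Li, Y. Weng, Y. Liao, B. Keel, and K. E. Brown, "Robust hidden topology identification in distribution systems," arXiv:1902.01365, 2019.

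[7] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geometric and Functional Analysis*, vol. 22, 2012.

[8] A. Khukhro, "Embeddable box spaces of free groups," *Mathematische Annalen*, vol. 360, 2014.

[9] I. J. Schoenberg, "Metric spaces and positive definite functions," *Transactions of the American Mathematical Society*, vol. 44, 1938.

[10] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, vol. 2, 1982.

[11] I. N. Sanov, "A property of a representation of a free group," *Doklady Akademii Nauk SSSR*, vol. 57, 1947.
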